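# The Distortion Region of Gaussian Sources with Common Part over Orthogonal MAC under a Sign Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two jointly Gaussian sources with nonsingular covariance that share a common part, which the receiver need not reconstruct. They are sent over an orthogonal multiple access channel (MAC). We determine the whole distortion region whenever the correlation of the two reconstructed components and their conditional correlation given the common part do not have opposite signs. The inner bound of Yu, Li and Chen is then tight. Without the sign condition, we prove the same at small distortions, and we find the least total capacity on an explicit range of distortions that does not depend on the common part. Neither of their outer bounds is tight for this channel. An example shows that the new converse inequality fails if its hypotheses are dropped.

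## I. Introduction

The transmission of correlated sources over a MAC goes back to Cover *et al.* [2], and Minero *et al.* [3] gave a hybrid coding scheme for the lossy problem. Yu, Li and Chen [1] added a layer for the common part to this scheme. They also introduced a Gaussian model in which encoder $k$ observes $S_k=(S_0,S_k')$ and distortion is measured on $S_1'$ and $S_2'$ only. On noiseless links their inner bound becomes that of Wagner *et al.* [5], which extends the Berger–Tung bound [4]. Separation is optimal on an orthogonal MAC [6], but this leaves a multiterminal source coding problem to be solved.

On the converse side, [1] gave two outer bounds based on remote sources. They are tight for lossless transmission of sources that are conditionally independent given the common part. Güler *et al.* [7] obtained a lossy version, which assumes conditional independence and lossless recovery of the common part. For two scalar Gaussian sources without common part, the rate region is due to Oohama [8] and Wagner, Tavildar and Viswanath [9]; see also [10], [11].

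A common part makes both observations vectors. For vector sources, Rahman and Wagner [12] solved the case in which only one source is reconstructed, and Wang and Chen [13] proved tightness at high resolution and under weak dependence. Sum rates with overlapping observations were studied in [14], [15], with every component reconstructed. See also [16] for recent work on low distortions. In the model of [1], both sources carry a distortion constraint and $S_0$ carries none. To our knowledge its region has not been determined, even for conditionally independent sources.

In this paper we prove a converse for this model over an orthogonal MAC. It matches the inner bound of [1] at all capacities and distortions if $\rho_{12}\rho_{12|0}\ge0$, where $\rho_{12}$ is the correlation of $S_1',S_2'$ and $\rho_{12|0}$ is their conditional correlation given $S_0$. This extends the theorem of [9] to sources with a common part of any dimension. For the opposite sign we obtain exact results on explicit ranges of distortions. The additive Gaussian MAC is not treated here.

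Section II formulates the problem. Section III states the main results, Section IV shows a limit of the converse, and Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation and Preliminaries

Let $S=(S_0,S_1',S_2')\sim\mathcal N(0,\Sigma)$ be memoryless, with $\Sigma\succ0$. The common part $S_0$ is a vector of any finite dimension, possibly empty. The components of $S'=(S_1',S_2')$ are scalars of unit variance. Encoder $k$ observes $S_k^n$, where $S_k=(S_0,S_k')$.

The MAC is orthogonal, with law $p_{Y_1|X_1}p_{Y_2|X_2}$. Link $k$ is a discrete memoryless channel or a power-limited Gaussian channel, and has capacity $C_k>0$. Logarithms are natural.

**Definition 1.** A code of length $n$ consists of encoders $S_k^n\mapsto X_k^n$ and decoders $(Y_1^n,Y_2^n)\mapsto\hat S_k^n$. The admissible distortion region $\mathcal R$ is the set of pairs $(D_1,D_2)$, $D_k>0$, for which some sequence of codes satisfies
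$$\limsup_{n\to\infty}\tfrac1n\mathbb E\|S_k'^n-\hat S_k^n\|^2\le D_k,\qquad k=1,2 .$$

Vectors and matrices are partitioned into blocks $0,1,2$ like $S$. A prime selects blocks $1$ and $2$, so $\Sigma'$ is the covariance of $S'$. The unit vectors of these two blocks are $e_1,e_2$. We put $\Pi=\Sigma^{-1}$, so that
$$\rho_{12}=\Sigma_{12},\qquad \rho_{12|0}=-\frac{\Pi_{12}}{\sqrt{\Pi_{11}\Pi_{22}}},\qquad \operatorname{var}(S_k'|S_{3-k})=\frac1{\Pi_{kk}} .$$
For a sequence $Z^n$, we write $\operatorname{cov}(Z^n|\mathcal F)$ for the error covariance of $\mathbb E[Z_i|\mathcal F]$, averaged over $i$.

**Definition 2.** Let $\mathcal J_k$ be the cone of positive semidefinite matrices whose row and column $3-k$ vanish. A Gaussian test channel is a pair $(J_1,J_2)\in\mathcal J_1\times\mathcal J_2$, with outputs $V_k=J_k^{1/2}S+Z_k$, where $Z_1,Z_2$ are independent standard Gaussian noises. We write $V=(V_1,V_2)$ and
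$$H=\Pi+J_1+J_2,\qquad K=H^{-1}=\operatorname{cov}(S|V),\qquad L=(\Pi+J_2)^{-1}=\operatorname{cov}(S|V_2).$$
The test channel is feasible if $K_{kk}\le D_k$ for $k=1,2$.

## III. Quadratic Gaussian Communication

Put $r(J)=\frac12\log\det(I+\Sigma J)$. Let $\mathcal G(D_1,D_2)$ be the closed convex hull of the pairs $(R_1,R_2)$ such that
$$R_1\ge r(J_1+J_2)-r(J_2),\quad R_2\ge r(J_1+J_2)-r(J_1),\quad R_1+R_2\ge r(J_1+J_2)\tag{1}$$
for some feasible test channel. For $0\le\tau<1$, define
$$F_\tau(D_1,D_2)=\min\{r(J_1+J_2)-\tau r(J_2):(J_1,J_2)\text{ feasible}\}.\tag{2}$$
The minimum is attained, because the objective is at least $(1-\tau)r(J_1+J_2)$. We use three conditions:

- **(a)** $\rho_{12}\,\rho_{12|0}\ge0$.
- **(b)** $D_k\le\frac14\operatorname{var}(S_k'|S_{3-k})$ for $k=1,2$.
- **(c)** $D_1,D_2<1$ and $(1-D_1)(1-D_2)\ge\rho_{12}^2+\frac34|\rho_{12}|\sqrt{D_1D_2}$.

**Theorem 1.** *For Gaussian sources with common part over an orthogonal MAC:*

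1. *If (a) or (b) holds, then $(D_1,D_2)\in\mathcal R$ if and only if $(C_1,C_2)\in\mathcal G(D_1,D_2)$.*
2. *If (c) holds, then $(D_1,D_2)\in\mathcal R$ implies $C_1+C_2\ge F_0(D_1,D_2)$. Every total capacity above $F_0(D_1,D_2)$ can be split between the links so that $(D_1,D_2)\in\mathcal R$.*

*Remark 1.* Condition (a) does not involve the distortions, so under (a) all of $\mathcal R$ is determined. Condition (c) does not involve the common part. The proof also applies to noiseless links of rates $C_1,C_2$, that is, to distributed source coding.

### A. Hybrid Coding Scheme

The direct part is known. In the inner bound [1, Thm. 1], let $V_0$ be a time-sharing variable. Let the $k$th auxiliary variable be $(V_k,X_k)$, where $X_k$ is an independent capacity-achieving input. The constraints become the time-shared Berger–Tung inequalities (1), in strict form and with $R_k=C_k$.

If $(C_1,C_2)\in\mathcal G(D_1,D_2)$, strictness is obtained by using $J_1=J_2=0$ for an arbitrarily small fraction of the time. Since $\mathcal R$ is closed, both direct statements follow. Thus Theorem 1 says that under (a) or (b) the inner bound of [1] is tight, up to closure.

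### B. Outer Bound

The converse follows from an inequality for all random variables $M=(M_1,M_2)$ with
$$p(m_1,m_2|s^n)=p(m_2|s_2^n)\,p(m_1|s_1^n,m_2),\qquad I(S^n;M)<\infty.\tag{3}$$
Write $\hat D_k=\operatorname{cov}(S_k'^n|M)$.

**Theorem 2.** *Let $0\le\tau<1$. Suppose that (a) holds, or that (b) holds, or that $\tau=0$ and (c) holds. Then there are $\omega_1,\omega_2\ge0$ such that, for every $n$ and every $M$ satisfying (3),*
$$\frac1n\big[I(S^n;M)-\tau I(S^n;M_2)\big]\ge F_\tau(D_1,D_2)-\frac12\sum_{k=1}^2\omega_k(\hat D_k-D_k).\tag{4}$$

The proof is given in Appendix A.

*Proof of the converse in Theorem 1.* Take $M_k=Y_k^n$. The bracket in (4) equals
$$I(S^n;Y_1^n|Y_2^n)+(1-\tau)I(S^n;Y_2^n)\le n\big(C_1+(1-\tau)C_2\big).$$
Letting $n\to\infty$ gives $C_1+(1-\tau)C_2\ge F_\tau$. The case $\tau=0$ proves part 2.

For part 1, $F_\tau$ is the value of $R_1+(1-\tau)R_2$ at a corner point of (1). Conditions (a) and (b) are symmetric in the encoders. Hence $\mu_1C_1+\mu_2C_2\ge\inf_{\mathcal G}(\mu_1R_1+\mu_2R_2)$ for all $\mu_1,\mu_2>0$. The set $\mathcal G$ is closed, convex, upward closed and contained in $\mathbb R_+^2$, so it contains $(C_1,C_2)$. ∎

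The proof of Theorem 2 uses a remote source $U$ with $S_1\to(S_0,U)\to S_2$, as in [9] and [1]. The resulting covariance inequality is due to [10], and its use with a multiplier of either sign is related to the subgradient analysis of [11].

These tools do not directly control the term $-\tau I(S^n;M_2)$. In [8], [9] it is handled by the entropy power inequality, which gives nothing along $S_0$, since encoder 2 sees $S_0$ without noise. We instead rotate the code into an independent copy of the optimal test channel, and write the gap in (4) as an integral of covariances. Such interpolations and rotations appear in [17], [13], [18]. Here the integrand is bounded below by a sum of three traces of products of positive semidefinite matrices. The remaining work is to bound one multiplier at the optimum of the nonconvex problem (2).

### C. Special Cases

- *No common part.* If $S_0$ is empty, then $\rho_{12|0}=\rho_{12}$ and (a) holds. This recovers the optimality of Gaussian Berger–Tung coding proved in [9].
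- *Conditionally independent sources.* If $S_1\to S_0\to S_2$, then $\rho_{12|0}=0$ and (a) holds. This is a lossy Gaussian counterpart, for orthogonal channels, of the lossless result of [1].
- *A shared sensor.* If all components of $S$ are independently corrupted multiples of one scalar Gaussian signal, then (a) holds.
- *Symmetric case.* Let the law of $S$ be invariant under exchanging $S_1'$ and $S_2'$, and let $C_1=C_2=C$. Then $\mathcal G(D,D)$ is symmetric and convex. So under (c), $(D,D)\in\mathcal R$ if and only if $2C\ge F_0(D,D)$. The source in the numerical example of [1] has $\rho_{12}=0.3$ and violates (a). It satisfies (c) for all $D\le0.54$.

The next result, proved in Appendix B, compares Theorem 1 with the outer bounds $\mathcal R_1^{(o)},\mathcal R_2^{(o)}$ of [1]. It also proves, for orthogonal channels, a gain from the common part of the kind observed numerically in [1].

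**Corollary 1.** *Let $\rho_{12}\ne0$ and assume (c).*

1. *If $D_1=D_2=D$ and $C_1=C_2=\frac14\log\frac{1-\rho_{12}^2}{D^2}$, then $(D,D)$ belongs to $\mathcal R_1^{(o)}$ and $\mathcal R_2^{(o)}$, but not to $\mathcal R$.*
2. *If $S_0$ is not independent of $S'$, then the least total capacity $F_0(D_1,D_2)$ is strictly smaller than it is without the common part.*

## IV. Communication with Overhearing

Condition (3) allows encoder 1 to overhear $M_2$. So under any of (a), (b), (c), overhearing does not reduce the total capacity that is needed. The next theorem shows that (4) is false for general sources and distortions. We omit the variance normalization, which only rescales the distortions.

**Theorem 3.** *Let $S_0,W,N$ be independent standard Gaussian scalars, and let*
$$S_1'=S_0+\tfrac12W+\varepsilon N,\qquad S_2'=S_0-\tfrac12W+\varepsilon N .$$
*For every sufficiently small $\varepsilon>0$, there are $n$ and $M$ satisfying (3) such that $\hat D_1,\hat D_2\le\frac34$ and $I(S^n;M)<nF_0(\frac34,\frac34)$.*

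Here $\rho_{12}>0>\rho_{12|0}$. The construction, given in Appendix C, forms two quantizations of the common part. A short overheard message lets encoder 1 send the one that is better aligned with $N^n$. Selecting among candidates by a small amount of cooperation is also the mechanism of [21].

## V. Concluding Remarks

For Gaussian sources with common part over an orthogonal MAC, the inner bound of [1] cannot be improved when $\rho_{12}\rho_{12|0}\ge0$, while the outer bounds of [1] can. The optimal scheme needs no common codeword. Each encoder uses $S_0$ only through the linear combinations that it quantizes.

For $\rho_{12}\rho_{12|0}<0$, we have determined the region under (b) and the total capacity under (c). We do not settle the remaining cases. By Theorem 3, a proof that Gaussian test channels are always optimal would have to use the fact that neither encoder hears the other.

## Appendix A: Proof of Theorem 2

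### A. Stationary Test Channels

For a test channel and $\Omega=\operatorname{diag}(0,\omega_1,\omega_2)\succeq0$, put
$$G=K-K\Omega K,\qquad \Gamma=G-\tau L .$$
These are the gradients of $2r(J_1+J_2)-2\tau r(J_2)+\operatorname{tr}\Omega K$ with respect to $J_1$ and $J_2$.

Increasing $(J_1)_{11}$ and $(J_2)_{22}$ together decreases both $K_{11}$ and $K_{22}$ to first order. Hence the Karush–Kuhn–Tucker conditions hold at every minimizer of (2): there is $\Omega$ with $\omega_k(D_k-K_{kk})=0$ and
$$\operatorname{tr}GJ\ge0\ \ (J\in\mathcal J_1),\qquad \operatorname{tr}\Gamma J\ge0\ \ (J\in\mathcal J_2),\qquad \operatorname{tr}GJ_1=\operatorname{tr}\Gamma J_2=0.\tag{5}$$
We call a feasible test channel with such an $\Omega$ *stationary*. The same reasoning applies at local minimizers, and when $\mathcal J_1$ is replaced by a larger convex cone of positive semidefinite matrices.

By (5), the principal submatrices of $G$ on blocks $\{0,1\}$ and $\{0,2\}$ are positive semidefinite. We can therefore write
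$$G=G^0+g,\qquad G^0=G_{\cdot0}\,G_{00}^{+}\,G_{0\cdot}\succeq0,$$
where $+$ denotes the pseudoinverse and the Schur complement $g$ is supported on blocks $1,2$. We also regard $g$ as a $2\times2$ matrix. It satisfies $\min_{y_0}y^TGy=y'^Tg\,y'$. Put
$$\nu=g_{12},\qquad B=(H')^{-1},\qquad h=\sqrt{H_{11}H_{22}},\qquad\lambda=|H_{12}|=|\Pi_{12}| .$$
The matrix $B$ is the corresponding Schur complement of $K$, and $B_{12}$ has the sign of $\rho_{12|0}$.

We have $G\preceq K\preceq L$. Minimizing quadratic forms over $y_0$ and using (5) gives
$$g\preceq B,\qquad g_{11}\ge0,\qquad g_{22}\ge\tau B_{22}.\tag{6}$$
Both terms in $0=\operatorname{tr}GJ_1=\operatorname{tr}G^0J_1+g_{11}(J_1)_{11}$ are nonnegative, so
$$G^0J_1=0,\qquad g_{11}(J_1)_{11}=0.\tag{7}$$

### B. An Extremal Inequality

**Lemma 1.** *Inequality (4) holds if some stationary test channel satisfies $G\succeq0$ or*
$$|\nu|\le\sqrt{1-\tau}\,\big(\sqrt{B_{11}B_{22}}-|B_{12}|\big)=\frac{\sqrt{1-\tau}}{h+\lambda}.\tag{8}$$

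*Proof.* Put $\eta=\sum_k\omega_k(\hat D_k-D_k)$ and
$$\Phi=\tfrac2n\big[I(S^n;M)-\tau I(S^n;M_2)\big]-2\big[I(S;V)-\tau I(S;V_2)\big].$$
It suffices to show $\Phi\ge-\eta$. Assume (8) first.

*Step 1: the remote source.* Choose $\theta=(0,\theta_1,\theta_2)$ with $\theta_k^2=\lambda H_{kk}/h$ and $\theta_1\theta_2=-H_{12}$. Then
$$H'+\theta'\theta'^T=\operatorname{diag}(1/\gamma_1,1/\gamma_2),\qquad\sqrt{\gamma_1\gamma_2}=\frac1{h+\lambda},\qquad\gamma_2\le B_{22},\tag{9}$$
where the first equation defines $\gamma_k$. Let $U=\theta^TS+N$, with $N^n$ standard Gaussian and independent of everything else. Write $T=(S_0,U)=AS+(0,N)$. Since $\Pi_{12}+\theta_1\theta_2=0$, the variables $S_1',S_2'$ are independent given $T$. Moreover,
$$\Upsilon:=\operatorname{cov}(S|T,V)=\operatorname{diag}(0,\gamma_1,\gamma_2),\qquad\Upsilon_2:=\operatorname{cov}(S|T,V_2)=\operatorname{diag}\big(0,(\Pi_{11}+\theta_1^2)^{-1},\gamma_2\big).$$

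By (3), the conditional law of $(S'^n,M)$ given $T^n=t^n$ is
$$\big[p(s_1'^n|t^n)\,p(m_1|s_1^n,m_2)\big]\,\big[p(s_2'^n|t^n)\,p(m_2|s_2^n)\big].$$
So $S_1'^n$ and $S_2'^n$ are independent given $(T^n,M)$, and
$$I(S^n;M)=I(T^n;M)+\sum_kI(S_k'^n;M|T^n),\qquad I(S^n;M_2)=I(T^n;M_2)+I(S_2'^n;M|T^n).\tag{10}$$
The same identities hold for $V$. With $\hat\gamma_k=\operatorname{cov}(S_k'^n|T^n,M)$, the Gaussian maximum entropy bound gives
$$\tfrac2nI(S_k'^n;M|T^n)-2I(S_k';V|T)\ge\log\frac{\gamma_k}{\hat\gamma_k}\ge1-\frac{\hat\gamma_k}{\gamma_k}.\tag{11}$$

*Step 2: rotation.* Let $(\bar S,\bar N,\bar T,\bar V)^n$ be an i.i.d. copy of the Gaussian system, independent of $(S^n,N^n,M)$. We drop the superscript $n$ in this step. For $s\ge0$, define
$$S(s)=\frac{S+\sqrt s\,\bar S}{\sqrt{1+s}},\qquad O=\sqrt s\,T-\bar T,$$
and define $N(s),T(s)$ like $S(s)$. Let
$$\mathcal F=(M,\bar V,O),\quad\mathcal F_2=(M_2,\bar V_2,O),\quad K(s)=\operatorname{cov}(S(s)|\mathcal F),\quad L(s)=\operatorname{cov}(S(s)|\mathcal F_2).$$
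Conditioning reduces error covariance. Therefore
$$K(s)\preceq L(s)\preceq\Sigma,\qquad K(s)\preceq\frac{\operatorname{cov}(S|M)+sK}{1+s},\tag{12}$$
where the last inequality follows by discarding $O$. Put
$$P=H\big(K-K(s)\big)H,\qquad Q=L^{-1}\big(L-L(s)\big)L^{-1},\qquad\delta_k=\frac{\gamma_k-\hat\gamma_k}{(1+s)\gamma_k^2}.$$
We claim that
$$Qe_1=0,\qquad\Delta:=\operatorname{diag}(\delta_1,\delta_2)-P'\succeq0.\tag{13}$$

For the first claim, let $\zeta=(\Pi S)_1$, which is independent of $S_2$. The pair $(\zeta,\bar\zeta)$ is independent of $(S_2,M_2,N,\bar S_2,\bar V_2,\bar N)$. The variable $\mathcal F_2$ is a function of this tuple and of $\sqrt s\,\zeta-\bar\zeta$. Hence $(\Pi S(s))_1$ is independent of $\mathcal F_2$, which gives $L(s)\Pi e_1=e_1$. Since $L^{-1}e_1=\Pi e_1$, we get $Qe_1=0$.

For the second claim, $N(s)$ is independent of $(\sqrt s\,N-\bar N,S,M,\bar S,\bar V)$, and hence of $(S(s),\mathcal F)$. So $\xi=(HS(s))'-\theta'N(s)$ satisfies
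$$\operatorname{cov}(\xi|\mathcal F)=(HK(s)H)'+\theta'\theta'^T=\operatorname{diag}(1/\gamma_1,1/\gamma_2)-P'.$$
By (9), $\xi_k$ equals $S_k'(s)/\gamma_k$ plus a linear function of $T(s)$. Knowing $(T(s),\mathcal F)$ is the same as knowing $(T,\bar T,M,\bar V)$. By the conditional independence in Step 1, $\operatorname{cov}(\xi|T(s),\mathcal F)$ is therefore diagonal, with entries
$$\frac{\hat\gamma_k+s\gamma_k}{(1+s)\gamma_k^2}=\frac1{\gamma_k}-\delta_k .$$
Thus $\Delta=\operatorname{cov}(\xi|\mathcal F)-\operatorname{cov}(\xi|T(s),\mathcal F)\succeq0$.

*Step 3: integral representation.* The I-MMSE relation [19, Thm. 2] states that $\frac{d}{ds}I(X;\sqrt sX+Z)=\frac12\mathbb E\|X-\mathbb E[X|\sqrt sX+Z]\|^2$, for a square-integrable vector $X$ and independent standard Gaussian $Z$.

Let $\Theta=\operatorname{cov}(T|V)$, and let $\tilde O_s$ be $\sqrt s\,T^n$ plus independent i.i.d. $\mathcal N(0,\Theta)$ noise. We have $I(\tilde O_s;M)=I(T^n;\tilde O_s)-I(T^n;\tilde O_s|M)$. As $s\to\infty$ this tends to $I(T^n;M)$, by data processing and lower semicontinuity. Hence
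$$\tfrac2nI(T^n;M)=\int_0^\infty\operatorname{tr}\Theta^{-1}\big[\operatorname{cov}(T^n|\tilde O_s)-\operatorname{cov}(T^n|\tilde O_s,M)\big]\,ds .$$
The same formula holds with $V^n$ in place of $M$, and then the last covariance is $\Theta/(1+s)$.

The variable $O+\mathbb E[\bar T^n|\bar V^n]$ is a version of $\tilde O_s$ whose noise is independent of $\bar V^n$. Also, $T(s)-\sqrt{1+s}\,T$ is a function of $O$. Using the independence of $N(s)$ from $(S(s),\mathcal F)$,
$$(1+s)\operatorname{cov}(T^n|\tilde O_s,M)=\operatorname{cov}(T(s)|\mathcal F)=\Theta-A\big(K-K(s)\big)A^T .$$
Gaussian conditioning gives $KA^T\Theta^{-1}AK=K-\Upsilon$. Subtracting the two integral formulas yields
$$\tfrac2nI(T^n;M)-2I(T;V)=\int_0^\infty\operatorname{tr}\big[(K-\Upsilon)P\big]\frac{ds}{1+s}.$$
The same argument with $M_2,V_2,\mathcal F_2$ and noise covariance $\operatorname{cov}(T|V_2)$ yields
$$\tfrac2nI(T^n;M_2)-2I(T;V_2)=\int_0^\infty\operatorname{tr}\big[(L-\Upsilon_2)Q\big]\frac{ds}{1+s}.$$

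Next, $1-\hat\gamma_k/\gamma_k=\int_0^\infty\gamma_k\delta_k\,\frac{ds}{1+s}$. By (12) and complementary slackness,
$$\operatorname{tr}KP-\operatorname{tr}GP=\operatorname{tr}\Omega\big(K-K(s)\big)\ge-\frac{\eta}{1+s}.$$
Combining these facts with (10), (11) and $Qe_1=0$, we obtain $\Phi\ge-\eta+\int_0^\infty\ell(s)\frac{ds}{1+s}$, where
$$\ell=\operatorname{tr}GP-\tau\operatorname{tr}LQ-\tau\gamma_2(P-Q)_{22}+\gamma_1\Delta_{11}+(1-\tau)\gamma_2\Delta_{22}.$$

*Step 4: positivity.* Put
$$\Lambda_1=G-\nu(e_1e_2^T+e_2e_1^T)-\tau\gamma_2e_2e_2^T=G^0+\operatorname{diag}(0,\,g_{11},\,g_{22}-\tau\gamma_2).$$
Let $\Lambda_2$ be $\Gamma$ with row and column 1 set to zero. By (5), (6) and (9), we have $\Lambda_k\succeq0$ and $\operatorname{tr}\Lambda_kJ_k=0$. Hence $\Lambda_kJ_k=0$, that is,
$$\Lambda_1H=\Lambda_1L^{-1},\qquad\Lambda_2L^{-1}=\Lambda_2\Pi.\tag{14}$$
Since $Qe_1=0$ and $P_{12}=-\Delta_{12}$,
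$$\ell=\operatorname{tr}\Lambda_1(P-Q)+\operatorname{tr}\Lambda_2Q+\operatorname{tr}\begin{pmatrix}\gamma_1&-\nu\\-\nu&(1-\tau)\gamma_2\end{pmatrix}\Delta .$$
By (14), the first two terms equal
$$\operatorname{tr}\big[H\Lambda_1H\,(L(s)-K(s))\big]\qquad\text{and}\qquad\operatorname{tr}\big[\Pi\Lambda_2\Pi\,(\Sigma-L(s))\big].$$
They are nonnegative by (12). The third term is nonnegative by (8), (9) and (13). So $\ell\ge0$ and $\Phi\ge-\eta$.

Finally, suppose instead that $G\succeq0$. Omit Step 1 and take $T=S$, so that $A=I$ and $\Upsilon=\Upsilon_2=0$. Then (12), $Qe_1=0$ and Step 3 hold as before, with
$$\ell=\operatorname{tr}GP-\tau\operatorname{tr}LQ=\operatorname{tr}G(P-Q)+\operatorname{tr}\Lambda_2Q .$$
Step 4 with $\Lambda_1=G$ gives $\ell\ge0$. ∎

**Lemma 2.** *If a stationary test channel has $B_{12}\ge0$ and $\nu\le0$, then (8) holds.*

*Proof.* By (6), $(B_{12}+|\nu|)^2\le(B_{11}-g_{11})(B_{22}-g_{22})\le(1-\tau)B_{11}B_{22}$. Take square roots and use $B_{12}\ge\sqrt{1-\tau}\,B_{12}$. ∎

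It remains to verify the hypothesis of Lemma 1. Replacing $S_2'$ by $-S_2'$ changes the signs of both $\rho_{12}$ and $\rho_{12|0}$ and leaves the problem unchanged. We therefore assume $\rho_{12|0}\ge0$, so that $B_{12}\ge0$ and $H_{12}=-\lambda$.

### C. Condition (a)

We may also assume $\rho_{12}\ge0$. Relax (2) by letting $J_1$ range over
$$\mathcal J^-=\{J\succeq0:J_{12}\le0\}\supseteq\mathcal J_1 .$$

**Lemma 3.** *If $\rho_{12}\ge0$, the relaxed problem has a minimizer with $J_1\in\mathcal J_1$.*

*Proof.* Let $(J_1,J_2)$ be any minimizer.

Suppose that $(J_1)_{12}=0$. Put $\tilde J=J_1e_1e_1^TJ_1/(J_1)_{11}$, or $\tilde J=0$ if $(J_1)_{11}=0$. Then $\tilde J\in\mathcal J_1$ and $J_1-\tilde J\in\mathcal J_2$. The pair $(\tilde J,\,J_2+J_1-\tilde J)$ has the same $K$ and no larger objective.

Suppose now that $(J_1)_{12}<0$. We first show that $L_{12}<0$. The pair is a local minimizer when $J_1$ ranges over all positive semidefinite matrices. So for some $\Omega$ we have $G\succeq0$ and $GJ_1=0$, that is, $J_1=\Omega KJ_1$. Hence $J_1$ is supported on blocks $1,2$, both $\omega_k$ are positive, and $K'^{-1}=L'^{-1}+J_1'$.

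The matrix $\Psi=K'^{-1}-\Omega'=K'^{-1}G'K'^{-1}$ is positive semidefinite. It annihilates $y=K'J_1'e_1=\Omega'^{-1}J_1'e_1$, and $y_1>0>y_2$. Thus $\Psi_{12}\ge0$. It follows that $(L'^{-1})_{12}=\Psi_{12}-(J_1)_{12}>0$, so $L_{12}<0$.

We now construct a test channel that is at least as good. The vector $Z=(\mathbb E[S_1'|S_2],\,S_2')$ is a linear function of $S_2$. With $E=\operatorname{diag}(1/\Pi_{11},0)$,
$$\operatorname{cov}(Z)=\Sigma'-E,\qquad\operatorname{cov}(Z|V_2)=L'-E .$$
Both matrices are nonsingular. Otherwise $\mathbb E[S_1'|S_2]=\rho_{12}S_2'$, and $L_{12}=\rho_{12}L_{22}\ge0$. Define
$$L^\circ=\operatorname{diag}(L_{11}-L_{12}^2/L_{22},\,L_{22}),\qquad K^\circ=\operatorname{diag}(K_{11}-K_{12}^2/K_{22},\,K_{22}).$$
Then $K^\circ\preceq L^\circ$, $K^\circ_{kk}\le D_k$, $L^\circ-E\succ0$, and
$$\det K^\circ=\det K',\qquad\det L^\circ=\det L',\qquad\det(L^\circ-E)=\det(L'-E).$$
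Since $L_{12}<0\le\rho_{12}$, the segment from $L'$ to $\Sigma'$ contains a diagonal matrix $\Sigma^\circ$. It satisfies $L'\preceq\Sigma^\circ\preceq\Sigma'$, so $L^\circ\preceq\Sigma^\circ\preceq\Sigma'$.

Let encoder 2 describe $Z$ through a Gaussian channel with error covariance $L^\circ-E$. The error covariance of $S'$ is then $L^\circ$. Let each encoder $k$ also describe $S_k'$ with noise precision $1/K_{kk}^\circ-1/L_{kk}^\circ$. The error covariance of $S'$ becomes $K^\circ$, so this is a feasible test channel in $\mathcal J_1\times\mathcal J_2$. Its objective is at most
$$\frac{1-\tau}2\log\frac{\det(\Sigma'-E)}{\det(L'-E)}+\frac12\log\frac{\det L'}{\det K'}=(1-\tau)I(Z;V_2)+I(S';V_1|V_2).$$
This is at most the original objective $(1-\tau)I(S;V_2)+I(S;V_1|V_2)$. ∎

Take the minimizer given by Lemma 3. It satisfies (5) with $\mathcal J^-$ in place of $\mathcal J_1$. So it is stationary, and $y'^Tg\,y'\ge0$ whenever $y_1y_2\le0$. If $\nu\le0$, Lemma 2 gives (8). If $\nu>0$, then $y'^Tg\,y'\ge0$ also when $y_1y_2>0$. In that case $g\succeq0$, and hence $G\succeq0$. Lemma 1 applies in both cases.

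### D. Condition (b)

Take any minimizer of (2). By Lemma 2 we may assume $\nu>0$. Both (b) and (8) are invariant under rescaling $S_1',S_2'$, so we rescale to have $B_{11}=B_{22}=1$. Put $c=B_{12}$. Since $B_{kk}\le K_{kk}\le D_k$, condition (b) gives
$$\Pi_{kk}\le\tfrac14,\qquad c\le\frac c{1-c^2}=\lambda\le\sqrt{\Pi_{11}\Pi_{22}}\le\tfrac14 .$$
As $H_{11}\ge1>\Pi_{11}$, we have $(J_1)_{11}>0$. So $g_{11}=0$ by (7).

Let $\Xi=(HG^0H)'\succeq0$. The identity $HGH=H-\Omega$ gives $\Omega'+\Xi=H'(B-g)H'$. Put $x=1-g_{22}-c^2+2c\nu$. Multiplying out,
$$\Xi_{12}=-\frac{\nu+\lambda x}{1-c^2},\qquad\omega_2+\Xi_{22}=\frac x{(1-c^2)^2}.$$
In particular $x\ge0$, and by (6), $x\le1-\tau+\nu^2$. By (7) and $G\preceq\Sigma$,
$$\Xi_{11}=(\Pi G^0\Pi)_{11}=(\Pi G\Pi)_{11}+2\nu\lambda\Pi_{11}-g_{22}\lambda^2\le\Pi_{11}(1+2\nu\lambda).$$
Now $\Xi_{12}^2\le\Xi_{11}\Xi_{22}$ gives $(\nu+\lambda x)^2\le\frac14(1+2\nu\lambda)x$. Hence $\nu^2\le x/4\le(1-\tau+\nu^2)/4$, and
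$$\nu^2\le\frac{1-\tau}3\le(1-\tau)(1-c)^2 .$$
This is (8).

### E. Condition (c)

Let $\tau=0$. In view of Part C, we may assume $\rho_{12|0}>0>\rho_{12}$. Take any minimizer of (2). By Lemma 2 we may assume $\nu>0$. Put
$$J=J_1+J_2,\qquad j_k=J_{kk},\qquad c=\lambda/h\in(0,1),\qquad a=1+\nu\lambda,\qquad t=\nu h/a .$$
Then (8) is equivalent to $t\le1/(1+2c)$.

*Structure of $J$.* Since $\tau=0$, (7) holds for both encoders: $G^0J=0$ and $g_{kk}j_k=0$. If $z$ is in the range of $J$ and $z'=0$, then $Gz=0$. So $z=\Omega Kz$, whose block $0$ vanishes, and $z=0$. Applying this to the Schur complement of $J'$ in $J$ shows that
$$J=\sum_{k:\,j_k>0}j_kz_kz_k^T,\qquad z_k=Je_k/j_k .$$
The sum is not empty, because $D_k<1$. For each of its terms, $Gz_k=\nu e_{3-k}$. Multiplying by $H$, we find that $p_k=(Kz_k)'$ satisfies, respectively,
$$\Omega'p_1=(a,\,-\nu H_{22})^T,\qquad\Omega'p_2=(-\nu H_{11},\,a)^T.\tag{15}$$
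Thus $\omega_1,\omega_2>0$, and each $p_k$ that is present has entries of opposite signs.

From $G_{kk}\ge0$ we get $\omega_kK_{kk}\le1$. If $j_1>0$, the equation $(Gz_1)_2=\nu$ reads
$$-\frac{\nu H_{22}}{\omega_2}(1-\omega_2K_{22})-aK_{12}=\nu,$$
so $K_{12}<0$. The case $j_2>0$ is symmetric.

Let $A=\Sigma'-K'$. If $A_{12}<0$, then $|A_{12}|<|\rho_{12}|$. By (c), this implies
$$\det A>\tfrac34|\rho_{12}|\sqrt{D_1D_2},\qquad(A^{-1})_{12}\le\frac4{3\sqrt{D_1D_2}}.\tag{16}$$
Let $Z$ and $P$ have as columns the $z_k$ and $p_k$ that are present. The Woodbury identity for $\Sigma=(H-J)^{-1}$ gives
$$A=P\big(\operatorname{diag}(1/j_k)-Z^TKZ\big)^{-1}P^T.\tag{17}$$
If $P$ had rank one, $A$ would be singular with $A_{12}<0$, contrary to (16). So $j_1,j_2>0$ and $P$ is invertible. In particular $g_{11}=g_{22}=0$ and $t\ne1$. From $g\preceq B$ we get $\nu\le\sqrt{B_{11}B_{22}}+B_{12}=1/(h-\lambda)$, so $t<1$.

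*Bounds on $\omega=\sqrt{\omega_1\omega_2}$.* First, $\omega_k\le1/B_{kk}=(1-c^2)H_{kk}$. Second, the equations $Gz_k=\nu e_{3-k}$ give
$$(\Omega'^{-1}-K')\,\Omega'P=\nu\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Solving with (15), we obtain $\frac1{\omega_k}-K_{kk}=\frac{t^2}{(1-t^2)H_{kk}}$. Since $1/H_{kk}\le K_{kk}\le D_k$,
$$\frac{1-t^2}{\sqrt{D_1D_2}}\le\omega\le(1-c^2)h.\tag{18}$$

*Conclusion.* By (17), $p_1^TA^{-1}p_2=-z_1^TKz_2$. Also $z_1^TKz_2=\nu+p_1^T\Omega'p_2$. Using (15), (18) and $a\ge1$,
$$p_1^TA^{-1}p_2=\nu a\Big(\frac{H_{11}}{\omega_1}+\frac{H_{22}}{\omega_2}\Big)-\nu\ge(1+c^2)\frac{ta^2}{\omega}.$$
On the other hand, expanding the form with (15) and using $A^{-1}\succ0$,
$$p_1^TA^{-1}p_2=(A^{-1})_{12}\frac{a^2+\nu^2h^2}{\omega^2}-\nu a\sum_k\frac{(A^{-1})_{kk}H_{kk}}{\omega_k^2}\le(A^{-1})_{12}\frac{a^2(1-t)^2}{\omega^2}.$$
Hence $(A^{-1})_{12}>0$, so $A_{12}<0$ and (16) applies. Together with (18), the last two displays give
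$$(1+c^2)\,\frac{t(1+t)}{1-t}\le\frac43 .$$
If $t>1/(1+2c)$, the left side would exceed
$$\frac{(1+c^2)(1+c)}{c(1+2c)}=\frac43+\frac{(1-c)(3+2c-3c^2)}{3c(1+2c)}\ge\frac43 .$$
So (8) holds, and Theorem 2 is proved. ∎

## Appendix B: Proof of Corollary 1

*Part 1.* Write $C=C_1=C_2$. Condition (c) gives $D<1-|\rho_{12}|$. So there is a centralized Gaussian reconstruction $\hat S$, generated from $S'$ alone, with error covariance $DI$. It satisfies
$$I(S;\hat S)=2C,\qquad I(S_k;\hat S|S_{3-k})\le I(S_k';\hat S|S_{3-k}')=\tfrac12\log\frac{1-\rho_{12}^2}D\le C .$$
Conditioning further on any $U$ with $U\to S\to\hat S$ does not increase these quantities. In the outer bounds of [1], choose capacity-achieving inputs that are independent of each other and of the sources. The channel terms are then $2C$ and $C$, so all the constraints hold.

Every feasible test channel satisfies $r(J_1+J_2)=I(S;V)\ge I(S';V)\ge2C$. Equality in the first step forces $(J_1+J_2)_{00}=0$, so that $K'^{-1}-\Sigma'^{-1}$ is diagonal. Equality in the second forces $K'=DI$. Together they give $\rho_{12}=0$. Hence $F_0(D,D)>2C$, and $(D,D)\notin\mathcal R$ by Theorem 1.

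*Part 2.* Suppose the two values are equal. Then (2) with $\tau=0$ has a minimizer of the form $J_k=j_ke_ke_k^T$. Both $j_k$ are positive, because $j_k=0$ gives $1-D_k\le\rho_{12}^2$, contrary to (c). By (5), $G_{kk}=0$ and $G_{0k}=0$ for $k=1,2$.

Block row $0$ of $HG=I-\Omega K$ now gives $\Pi_{01}G_{12}=\Pi_{02}G_{12}=0$. Since $S_0$ is not independent of $S'$, we get $G_{12}=0$. Thus $K'=K'\Omega'K'$, so $K'^{-1}$ is diagonal. Then $\Sigma'^{-1}=K'^{-1}-\operatorname{diag}(j_1,j_2)$ is diagonal, which contradicts $\rho_{12}\ne0$. ∎

## Appendix C: Proof of Theorem 3

### A. Gaussian Test Channels

For a feasible test channel, put $\kappa=\operatorname{var}(S_0|V)$ and $y=\frac14\big((J_1)_{11}+(J_2)_{22}\big)$. Given $(S_0,V)$, the precision matrix of $(W,N)$ dominates $I$ and has diagonal entries $1+y$ and $1+4\varepsilon^2y$. Hence
$$I(S;V)\ge\tfrac12\log\frac{1+y}\kappa,\qquad\operatorname{var}(W|V)\ge1-y,\qquad\operatorname{var}(N|V)\ge1-4\varepsilon^2y .$$
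The conditional covariance of $S_0$ and $N$ given $V$ equals $-\mathbb E\big[\mathbb E[S_0|V]\,\mathbb E[N|V]\big]$. By the Cauchy–Schwarz inequality, it is at least $-2\varepsilon\sqrt y$. Therefore
$$\tfrac34\ge\tfrac12(K_{11}+K_{22})\ge\kappa+\varepsilon^2-4\varepsilon^2\sqrt y-4\varepsilon^4y+\tfrac14(1-y).$$
Since $4\varepsilon^2\sqrt y\le y/8+32\varepsilon^4$, for $\varepsilon^2\le\frac18$ this gives $\kappa\le(\frac12-\varepsilon^2+32\varepsilon^4)(1+y)$. Thus
$$F_0(\tfrac34,\tfrac34)\ge-\tfrac12\log\big(\tfrac12-\varepsilon^2+32\varepsilon^4\big).\tag{19}$$

### B. The Overhearing Scheme

We use the strong functional representation lemma [20]. It states that if $I(X;Y)<\infty$, then $Y$ can be generated as a function of $X$ and a variable $Q$ independent of $X$, with $H(Y|Q)\le I(X;Y)+\log(I(X;Y)+1)+O(1)$. The constant is absolute.

Let $n=\lceil\varepsilon^{-3}\rceil$ and $\kappa\in[\frac14,\frac34]$. Apply the lemma twice, with independent $Q_1,Q_2$, to the channel that maps $S_0^n$ to $(1-\kappa)S_0^n$ plus $\mathcal N(0,\kappa(1-\kappa)I)$ noise. The outputs $A_1,A_2$ satisfy
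$$\mathbb E\|S_0^n-A_i\|^2=n\kappa,\qquad H(A_i|Q_i)\le\tfrac n2\log\tfrac1\kappa+O(\log n),\qquad A_1-A_2\sim\mathcal N\big(0,2\kappa(1-\kappa)I\big).$$
Let $e=(A_1-A_2)/\|A_1-A_2\|$, $w=e^TW^n$ and $v=e^TN^n$. The pair $(w,v)$ is standard Gaussian and independent of $(S_0^n,Q_1,Q_2)$. Given $Q_1,Q_2$, encoder 1 can compute $u_1=v+w/(2\varepsilon)$, and encoder 2 can compute $u_2=v-w/(2\varepsilon)$.

Let $\zeta$ be an independent dither, uniform on $[-\frac12,\frac12]$, and let $q$ be the integer nearest to $u_2+\zeta$. Set $M_2=(Q_1,Q_2,\zeta,q)$. The error $q-\zeta-u_2$ is uniform on $[-\frac12,\frac12]$ and independent of $(w,v)$. Encoder 1 computes
$$\sigma=\operatorname{sign}(u_1+q-\zeta)=\operatorname{sign}\big(2v+(q-\zeta-u_2)\big).$$
It sets $\hat A=A_1$ if $\sigma=1$ and $\hat A=A_2$ otherwise, and sends $M_1=(\sigma,\hat A)$. This pair satisfies (3).

We have $\mathbb E[\sigma w]=0$, while $\mathbb E[\sigma v]=c_0$ is a positive absolute constant. The tuple $(\sigma,w,v,\zeta)$ is independent of $(S_0^n,Q_1,Q_2)$. Writing $\hat A=\frac12(A_1+A_2)+\frac\sigma2\|A_1-A_2\|\,e$, we obtain for $k=1,2$
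$$\hat D_k\le\tfrac1n\mathbb E\|S_k'^n-\hat A\|^2=\kappa+\tfrac14+\varepsilon^2-\frac{c_0\varepsilon}n\,\mathbb E\|A_1-A_2\|\le\kappa+\tfrac14+\varepsilon^2-c_1\varepsilon^{5/2},$$
where $c_1>0$ is absolute. Choose $\kappa=\frac12-\varepsilon^2+c_1\varepsilon^{5/2}$, so that $\hat D_k\le\frac34$.

The integer $q$ has variance $O(\varepsilon^{-2})$, so $H(q)=O(\log\frac1\varepsilon)$. Since $(Q_1,Q_2,\zeta)$ is independent of the source,
$$\tfrac1nI(S^n;M)\le\tfrac1n\Big[H(q)+\log2+\max_iH(A_i|Q_i)\Big]\le-\tfrac12\log\big(\tfrac12-\varepsilon^2+c_1\varepsilon^{5/2}\big)+O\big(\varepsilon^3\log\tfrac1\varepsilon\big).$$
For small $\varepsilon$, this is strictly less than the right side of (19). ∎

## References

[1] L. Yu, H. Li, and C. W. Chen, "Distortion bounds for transmitting correlated sources with common part over MAC," arXiv:1607.01345, 2016.

[2] T. M. Cover, A. El Gamal, and M. Salehi, "Multiple access channels with arbitrarily correlated sources," *IEEE Trans. Inf. Theory*, 1980.

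[3] P. Minero, S. H. Lim, and Y.-H. Kim, "Hybrid coding: An interface for joint source-channel coding and network communication," arXiv:1306.0530, 2013.

[4] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*, Springer, 1978; S.-Y. Tung, *Multiterminal Source Coding*, Ph.D. dissertation, Cornell University, 1978.

[5] A. B. Wagner, B. G. Kelly, and Y. Altuğ, "Distributed rate-distortion with common components," *IEEE Trans. Inf. Theory*, 2011.

[6] J.-J. Xiao and Z.-Q. Luo, "Multiterminal source-channel communication over an orthogonal multiple-access channel," *IEEE Trans. Inf. Theory*, 2007.

[7] B. Güler, D. Gündüz, and A. Yener, "Lossy coding of correlated sources over a multiple access channel: Necessary conditions and separation results," arXiv:1612.05225, 2016.

[8] Y. Oohama, "Gaussian multiterminal source coding," *IEEE Trans. Inf. Theory*, 1997.

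[9] A. B. Wagner, S. Tavildar, and P. Viswanath, "Rate region of the quadratic Gaussian two-encoder source-coding problem," *IEEE Trans. Inf. Theory*, 2008.

[10] J. Wang, J. Chen, and X. Wu, "On the sum rate of Gaussian multiterminal source coding: New proofs and results," *IEEE Trans. Inf. Theory*, 2010.

[11] Y. Yang, Y. Zhang, and Z. Xiong, "A new sufficient condition for sum-rate tightness in quadratic Gaussian multiterminal source coding," arXiv:1009.2077, 2010.

[12] M. S. Rahman and A. B. Wagner, "Rate region of the vector Gaussian one-helper source-coding problem," arXiv:1112.6367, 2011.

[13] J. Wang and J. Chen, "Vector Gaussian two-terminal source coding" and "Vector Gaussian multiterminal source coding," *IEEE Trans. Inf. Theory*, 2013 and 2014.

[14] J. Chen, L. Xie, Y. Chang, J. Wang, and Y. Wang, "Generalized Gaussian multiterminal source coding: The symmetric case," *IEEE Trans. Inf. Theory*, 2020.

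[15] L. Xie, X. Tu, S. Zhou, and J. Chen, "Generalized Gaussian multiterminal source coding in the high-resolution regime," *IEEE Trans. Commun.*, 2020.

[16] "Rate region of two-terminal source coding at low distortions," arXiv:2612.09050, 2026.

[17] T. Liu and P. Viswanath, "An extremal inequality motivated by multiterminal information-theoretic problems," *IEEE Trans. Inf. Theory*, 2007.

[18] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, 2014.

[19] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[20] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[21] P. Noorzad, M. Effros, and M. Langberg, "The unbounded benefit of encoder cooperation for the $k$-user MAC," *IEEE Trans. Inf. Theory*, 2018.
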